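# Limits of Distribution Correction for Q-Iteration with Reused or Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution correction reweights the Bellman regression of offline reinforcement learning in order to stabilize it. We show that exact weighted Q-iteration can fail even when the weights change over time and are chosen with full knowledge of the environment. Our examples are finite MDPs with a linear class containing $Q^*$. The iteration starts from zero and the weights are positive. First, for discount $\gamma$ close enough to one, there is a two-action example on which every schedule that holds each weighting for at least four iterations diverges exponentially. Second, whenever $\gamma^2A>1$, and for any prescribed positive lower and upper bounds on the correction ratios, there is an $A$-action example on which every sequence of such ratios diverges, for every full-support data distribution. Conversely, some convergent schedule always exists if the weights may change freely at every iteration, and a fixed weighting suffices if $\gamma^2A<1$.

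## 1 Introduction

Q-iteration with function approximation can diverge when its regression uses the wrong distribution [2, 3]. For policy evaluation, weighting by the target policy's occupancy removes the problem [3, 6]. Several methods pursue the same remedy for control [7, 8].

The Distribution Corrected Decision Transformer (DCDT) [1] weights the regression by the ratio of the optimal occupancy $d^*$ to the data distribution $d^U$. Its Theorem 3.1 bounds the limiting error in the $d^*$-weighted norm. The proof uses Assumption D.1 of that paper, which says that no function in the class overestimates the optimal value. Its analysis of the estimated weights also confines them to an interval $[B^{\min},B^{\max}]$ (Assumption C.2).

Could better weights, perhaps relearned during training, replace the no-overestimation assumption? Classical counterexamples do not answer this, because they exhibit one bad distribution. A negative answer needs one MDP and one initialization on which a whole family of weight sequences fails, including sequences designed for that MDP. We give three results, all for linear classes containing $Q^*$ and positive weights.

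- **Reused weights.** For $\gamma$ near one, a two-action MDP makes every schedule diverge if it holds each weighting for at least four iterations. The weights are otherwise arbitrary (Theorem 3.1).
- **Bounded weights.** For $\gamma^2A>1$ and any given interval $[B^{\min},B^{\max}]\subset(0,\infty)$, an $A$-action MDP makes every sequence of ratios in that interval diverge. The ratios may change at every iteration, and the learner may choose the data distribution (Theorem 3.2).
- **Convergent schedules.** Suitable oracle weights converge if they are refreshed often enough, if they may change by a large enough factor per iteration, or if $\gamma^2A<1$ (Proposition 3.5).

## 2 Preliminary

### 2.1 Weighted Q-Iteration

An *instance* consists of a finite MDP and a linear class. The MDP has state-action set $\mathcal X$, at most $A$ actions per state, rewards in $[-1,1]$, discount $\gamma\in(0,1)$ and an initial state. The class is a subspace $\mathcal Q\subseteq\mathbb R^{\mathcal X}$ containing $Q^*$.

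Let $B$ be the Bellman optimality operator. A *weighting* is a function $\mu:\mathcal X\to(0,\infty)$, with norm $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$. We study the population update (6) of [1], with weights that may vary:

$$Q_{k+1}=\arg\min_{Q\in\mathcal Q}\|Q-BQ_k\|_{\mu_k}^2. \tag{1}$$

A correction ratio $w_k$ corresponds to $\mu_k=w_kd^U$.

### 2.2 Weight Schedules

A *schedule* is a sequence $(\mu_k)_{k\ge0}$. Every adaptive rule produces a schedule, so our lower bounds apply whatever information the rule uses.

Two weightings are *$\kappa$-close* if $\max(\mu/\nu)\le\kappa\min(\mu/\nu)$.

An instance *defeats* a family of schedules if there are $c>0$, $\rho>1$ and $k_0$ with the following property. For every schedule in the family, the iteration from $Q_0=0$ satisfies, for all $k\ge k_0$,

$$\|Q_k-Q^*\|_{d^*}\ge c\rho^k,\qquad\text{and the greedy policy of }Q_k\text{ is suboptimal.}$$

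The optimal occupancy $d^*$ is unique in all our examples.

## 3 Methodology

We proceed in three stages. **(1)** Section 3.1 restricts how often the weights change. **(2)** Section 3.2 restricts their range. **(3)** Section 3.3 shows what becomes possible when the restrictions are relaxed. Proofs are in Appendices C and D.

### 3.1 Reused Weights

**Theorem 3.1 (Four repetitions).** *For every integer $K\ge4$ there are $\gamma_0<1$ and $\eta>0$ with the following property. For each $\gamma\in(\gamma_0,1)$, some instance with $A=2$ defeats all schedules in which every $K$ consecutive iterations include four with pairwise $(1+\eta)$-close weightings.*

The case $K=7$ covers every schedule that holds each weighting for at least four iterations. It also covers every schedule whose consecutive weightings are $(1+\eta)^{1/3}$-close.

**Illustrative example.** Project onto $\{x_1+x_2=x_3+x_4\}$ with weights $\mu$, and put $\alpha_i=\mu_i^{-1}/\sum_j\mu_j^{-1}$. Consider the four targets

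$$(1,0,1,1),\quad(0,1,1,1),\quad(1,1,1,0),\quad(1,1,0,1).$$

The fit to the $i$-th target has $i$-th coordinate $1+\alpha_i$. Fresh weights can make each overshoot arbitrarily small. With shared weights, one of the four fits reaches $5/4$.

The difficulty is to compound this gain, since the schedule decides where and when the overshoot occurs. Lemma C.2 shows that combining such projections with averages and maxima forces unbounded gain. We feed that gain into a slow oscillator, which tolerates uncertain timing and produces the next targets.

### 3.2 Bounded Weights

**Theorem 3.2 (Bounded corrections).** *Let $\gamma^2A>1$, let $\kappa\ge1$, and let $m\ge1$ be an integer. There are an integer $W$ and an instance with at most $A$ actions that defeats all schedules with the following property. For each window of $W$ consecutive iterations there are $m$ reference weightings such that every weighting in the window is $\kappa$-close to one of them.*

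The references are arbitrary and may differ between windows. Taking $m=1$ and $\kappa=B^{\max}/B^{\min}$ gives the following.

**Corollary 3.3.** *Let $\gamma^2A>1$ and $0<B^{\min}\le B^{\max}<\infty$. One instance with at most $A$ actions defeats all schedules $\mu_k=w_kd^U$, where $d^U$ is any full-support distribution and $w_k:\mathcal X\to[B^{\min},B^{\max}]$ is any sequence.*

**Remark 3.4.** In both constructions, $\|Q_{k+1}-BQ_k\|_{d^*}=0$ for every $k$. The divergent iterates therefore also minimize the oracle-weighted loss of [1], with approximation error zero. So Assumption D.1 cannot be dropped from Theorem 3.1 of [1]. Our classes violate that assumption.

### 3.3 Convergent Schedules

**Proposition 3.5.** *For every instance and every $Q_0\in\mathcal Q$, each of the following families contains a schedule for which $Q_k\to Q^*$ geometrically:*

*(a) schedules constant on successive groups of $R$ iterations, if $\gamma^2R<1$;*

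*(b) schedules with $\kappa^{-1}\le\mu_{k+1}/\mu_k\le\kappa$, if $\kappa>(1+\gamma^2)/(1-\gamma^2)$;*

*(c) constant schedules, if $\gamma^2A<1$.*

Part (a) with $R=1$ applies at every discount. Hence the longest holding time that works for all instances is one, two or three. Part (c) shows that the threshold in Theorem 3.2 cannot be lowered.

## 4 Conclusion

Under linear realizability alone, no weighting rule can guarantee convergence of (1) if it holds its weights for four iterations or keeps its ratios in a prescribed positive range. This is true even for a rule that knows the MDP. A guarantee for such weights needs a further assumption or a change to the update.

## A Limitation and Future Work

The results concern the exact update (1). They do not cover soft backups, averaged target networks or the multi-step targets in the implementation of [1].

The examples are large worst-case constructions. The instance in Theorem 3.2 depends on $\kappa$ and $m$. The proof of Theorem 3.1 uses compactness and gives no numerical value for $\gamma_0$ or $\eta$. The schedules in Proposition 3.5 use knowledge of the MDP.

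Whether holding times two and three always admit a convergent schedule is left open.

## B Related Work

### B.1 Divergence with Function Approximation

Classical examples show divergence [2, 3] or the absence of a fixed point [10] for particular distributions. Mehta and Meyn [9] show that realizable problems can have several projected Bellman solutions.

Melo et al. [4] and Z. Chen et al. [5] give sufficient conditions on a fixed behavior policy, and Proposition 3.5(c) is a version of their argument. The quantity $\gamma^2A$ appears in [5], where the sufficient condition is shown to be infeasible for full-dimensional features when $\gamma^2A\ge1$. That is a limit of the condition, since the tabular iteration still converges. Our theorems prove divergence, and cover time-varying weights that depend on both the MDP and the class.

The lower bounds in [11, 12] concern the number of queries needed to learn. In our setting every Bellman backup is available exactly.

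### B.2 Occupancy Correction

DisCor [8] adapts its weights during training. The closest positive result is that of van der Laan and Kallus [7]. They prove local convergence of soft Q-iteration with frozen occupancy weights, and global convergence by temperature annealing. Their final hard phase starts near $Q^*$, assumes a margin condition, and refreshes the weights after every update. Theorem 3.1 concerns hard updates without such a warm start.

### B.3 Origins of the Tools

We use potential shaping [13], DeVore's polynomial incidence vectors [14], and the boundedness of weighted projections [15]. Averaging a projection over a symmetric family of inputs is classical in approximation theory [17]. Lemma C.2 was suggested by the Blaschke–Kakutani characterization of ellipsoids through contractive projections [16]. The proof of Proposition 3.5(a, b) follows Lawson's idea of placing weight on the largest errors [18].

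## C Additional Propositions for Section 3

### C.1 Networks as MDPs

A *network* is a finite set of nodes. Each node $v$ has between one and $A$ nonnegative vectors $P_{v,a}$, indexed by nodes, each with sum at most one. Some nodes with a single vector are grouped into disjoint *blocks*. Each block $\beta$ has a subspace $X_\beta\subseteq\mathbb R^\beta$.

Given node values $x_k$, define

$$y_k(v)=\max_a\langle P_{v,a},x_k\rangle .$$

Outside the blocks, $x_{k+1}=y_k$. On a block, $x_{k+1}$ is the $\mu_k$-weighted projection of $y_k$ onto $X_\beta$. Thus a node can copy, average or take a maximum in one step. Initial values lie in $[0,1]$, and vanish on the blocks and on a designated output node $o$.

**Lemma C.1.** *Let $A\ge2$. Suppose that $x_k(o)\ge c\lambda^k$ for some $c>0$ and all large $k$, uniformly over a family of schedules. If $\gamma\lambda>1$, an instance with at most $A$ actions defeats that family and satisfies Remark 3.4.*

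*Proof.* Use the nodes as states and the vectors $P_{v,a}$ as transition probabilities. Send the missing mass to an absorbing state with reward zero. Set

$$r(v,a)=\gamma\langle P_{v,a},x_0\rangle-x_0(v).$$

Then $Q^*(v,a)=-x_0(v)$.

Add an initial state $s_0$ that moves to a state $s_1$ with reward zero. At $s_1$, the action *stop* moves to the absorbing state with reward zero. The action *go* moves to $o$ with reward $-1$. Only *stop* is optimal.

Let $\mathcal Q$ consist of all functions whose restriction to each block $\beta$ lies in $X_\beta$. It contains $Q^*$. The regression separates over blocks and is exact elsewhere. From $Q_0=0$, induction gives

$$\max_a(Q_k-Q^*)(v,a)=\gamma^kx_k(v).$$

Hence $Q_{k+1}(s_1,\textit{go})=-1+\gamma^{k+1}x_k(o)$ grows exponentially, while $Q_k(s_1,\textit{stop})=0$. The greedy policy eventually chooses *go*. The value at $s_0$ also grows exponentially, and $s_0$ has $d^*$-mass $1-\gamma$. Finally, the support of $d^*$ meets no block, so the regression is exact there. ∎

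### C.2 Forced Amplification

A *balance block* has $2p$ nodes and subspace $\{\sum_i\sigma_ix_i=0\}$, where $p$ of the signs $\sigma_i$ are $+1$ and $p$ are $-1$. A Lagrange multiplier gives its projection:

$$x_i=y_i-\sigma_i\alpha_i\sum_j\sigma_jy_j,\qquad \alpha_i=\frac{\mu_i^{-1}}{\sum_j\mu_j^{-1}}. \tag{2}$$

If four iterations share a weighting, (2) holds for the vectors $y_i,x_i\in\mathbb R^4$ that collect the values at those iterations.

Call $\Omega\subseteq\mathbb R^4$ *stable* if, for every $p$ and all $y_1,\dots,y_{2p}\in\Omega$, some probability vector $\alpha$ puts all the points $x_i$ of (2) in $\Omega$. Stability survives translation, multiplication by a scalar and increasing unions. It also survives closure, because the simplex is compact.

**Lemma C.2.** *Let $\Omega\subseteq\mathbb R^4$ be closed, convex, stable and closed under coordinatewise maximum. If $\Omega$ has nonempty interior, some coordinate is unbounded above on $\Omega$.*

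*Proof.* Suppose not. The coordinatewise supremum $\bar y$ then belongs to $\Omega$. Let $C$ be the closure of the increasing union $\bigcup_{\lambda>0}\lambda(\bar y-\Omega)$. This is a stable closed convex cone in $\mathbb R_+^4$. It has nonempty interior and is closed under coordinatewise minimum.

For each coordinate $t$, define

$$F_t=\{u\in C:\ u-\varepsilon e_t\notin C\text{ for all }\varepsilon>0\}.$$

Each $F_t$ contains zero and is closed under positive scaling. Every point of $C$ reaches $F_t$ when its $t$-th coordinate is lowered as far as possible.

*Step 1: blocked directions.* Fix an interior point $w$ of $C$ and a set $S$ of two coordinates. Let $s$ equal $w$ on $S$ and $-w$ off $S$. We claim that, for all $\varepsilon>0$ and $u\in F_t$,

$$u-\varepsilon s\notin C\ \text{ if }t\in S,\qquad u+\varepsilon s\notin C\ \text{ if }t\notin S. \tag{3}$$

Suppose $t\in S$ and $u-\varepsilon s\in C$. For small $\delta>0$ we have $w-\delta e_t\in C$, so $u+\varepsilon(w-s)-\varepsilon\delta e_t\in C$. The vector $w-s$ is nonnegative and vanishes on $S$. Taking the minimum with $u$ therefore gives $u-\varepsilon\delta e_t\in C$, contrary to $u\in F_t$. The other case is symmetric.

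*Step 2: separation.* Suppose $s=\sum_iu_i-\sum_iu_i'$, with $u_i\in\bigcup_{t\in S}F_t$ and $u_i'\in\bigcup_{t\notin S}F_t$. Pad with zeros so that the two sums have equal length. Stability moves at least one $u_i$ along $-s$, or one $u_i'$ along $s$, by a positive amount within $C$. This contradicts (3).

So the convex cone of all such differences is not $\mathbb R^4$, and it lies in a half-space. There is thus a nonzero linear functional $\psi_S$ that is nonpositive on $F_t$ for $t\in S$ and nonnegative on $F_t$ for $t\notin S$.

*Step 3: common zeros.* The set $\{u\in C:u_t=1\}$ is nonempty, closed, bounded below and closed under minimum. It therefore has a least element $v^t$, and $u\ge u_tv^t$ for every $u\in C$.

If $v^t=u+u'$ with $u,u'\in C$, this inequality forces both summands to be multiples of $v^t$. So $v^t$ spans an extreme ray. These rays are distinct. Indeed, if $v^r$ and $v^t$ were parallel for $r\ne t$, then $u_r\ge v^t_ru_t\ge v^t_rv^r_tu_r=u_r$ on $C$, and $C$ would lie in a hyperplane.

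A planar cone has at most two extreme rays, so $v^1,v^2,v^3$ are linearly independent. By minimality, $v^t\in F_r$ for every $r\ne t$. Such indices $r$ occur both inside and outside $S$, so $\psi_S(v^t)=0$.

*Step 4: contradiction.* By Step 3, $\psi:=\psi_{\{1,2\}}$ is a nonzero multiple of $\psi_{\{1,3\}}$. If the multiple is positive, $\psi$ vanishes on $F_2\cup F_3$. If it is negative, $\psi$ vanishes on $F_1\cup F_4$. In either case it vanishes on $F_r\cup F_t$ for some $r\ne t$.

Changing the sign of $\psi$ if necessary, choose $u\in C$ with $\psi(u)>0$. Choose $a,b\ge0$ with $u-ae_r\in F_r$ and $u-be_t\in F_t$. Then $a\psi(e_r)=b\psi(e_t)=\psi(u)$, so $\psi(e_r)>0$.

The minimum of these two points is $u-ae_r-be_t\in C$, where $\psi$ equals $-\psi(u)<0$. Lowering its $r$-th coordinate gives a point of $F_r$ where $\psi$ is still negative. This is a contradiction. ∎

Call a schedule *$(K,\eta)$-repeating* if it satisfies the condition of Theorem 3.1.

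**Lemma C.3 (Amplifier).** *Let $\mathcal Y$ be a compact set of matrices with $K$ columns, such that the rows of each matrix affinely span $\mathbb R^K$. Let $G>0$. There are $\eta>0$, $J<\infty$ and a layered feed-forward network with $A=2$, having one input per row, with the following properties. Write its response to an input vector $y$ as $\max_iy_i+E$.*

*(i) For all weights, $0\le E\le J(\max_iy_i-\min_iy_i)$. The excess $E$ is positively homogeneous in $y$ and unchanged by adding a constant to $y$.*

*(ii) If $K$ consecutive inputs form a matrix in $\mathcal Y$ and the schedule is $(K,\eta)$-repeating, then $E\ge G$ for at least one of them.*

*Proof.* Build an infinite layered network whose layer 0 is the input. Layer $h+1$ contains the mean and the maximum of every ordered pair of nodes in layer $h$. Equal pairs provide copies. It also contains a balance block fed by each $2p$-tuple of nodes in layer $h$, for every $p\le h$. Each layer is finite.

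Let $\mathcal N_h$ be the truncation at layer $h$, followed by a binary tree of uniform depth that computes the maximum of that layer. Property (i) holds for $\mathcal N_h$, by (2) and because the inputs are copied to the last layer.

Suppose (ii) fails for every $\mathcal N_h$ with $\eta=1/h$. Index the $K$ consecutive inputs by *slots* $1,\dots,K$. Each layer processes these slots in $K$ consecutive iterations. For every $h$ we thus obtain:

- an input matrix in $\mathcal Y$;
- a vector $\alpha$ for each block and slot;
- for each layer, four slots on which the vectors $\alpha$ of every block in that layer agree within a factor $1+1/h$.

All resulting node values are at most $G+\max_{Y\in\mathcal Y}\max_{i,t}Y_{it}$.

These choices lie in compact sets, and each node value depends continuously on finitely many of them. A diagonal subsequence gives choices for the infinite network with the same upper bound. In this limit, each layer has four slots on which its vectors $\alpha$ agree exactly.

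Some set $I$ of four slots occurs in infinitely many layers. Let $\Omega_h\subset\mathbb R^I$ collect the value vectors of the nodes in layer $h$. These sets increase with $h$. Their union is closed under means and maxima, and affinely spans $\mathbb R^I$. It is stable, because every tuple of its points feeds a block in some later layer that uses $I$. Its closure is bounded above, contradicting Lemma C.2. ∎

## D Missing Proofs for Propositions and Theorems

### D.1 Proof of Theorem 3.1

**The oscillator.** Put $T=8(K+2)$ and $\omega=2\pi/T$. Take a ring of nodes $j\in\mathbb Z_T$ with update

$$x_{k+1}(j)=(1-2\varepsilon)x_k(j-1)+\varepsilon(1+\cos\omega j)Z_k .$$

Here $Z_k$ is the amplifier output defined below, and $\varepsilon>0$ will be chosen last.

Start from $x_0(j)=(1+\cos\omega j)/2$, with all other nodes zero. Then $x_k(j)=c_k+\operatorname{Re}(\zeta_ke^{-\mathrm i\omega j})$, where $c_0=\zeta_0=1/2$ and

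$$c_{k+1}=(1-2\varepsilon)c_k+\varepsilon Z_k,\qquad \zeta_{k+1}=(1-2\varepsilon)e^{\mathrm i\omega}\zeta_k+\varepsilon Z_k. \tag{4}$$

**The amplifier inputs.** Binary trees of a common depth compute

$$y_0=\max_jx(j),\qquad y_i=\max_{j\notin\{i,i+1\}}x(j)\quad(1\le i\le K).$$

These values all coincide if some maximizer lies outside $\{1,\dots,K+1\}$. In particular, they coincide unless $\arg\zeta\in[0,\pi/4]$.

For $f\in[0,1]$, let $Y^f$ be the matrix whose column $t\in\{1,\dots,K\}$ is the vector $y$ obtained from $c=0$ and $\zeta=e^{\mathrm i\omega(t+f)}$. All maximizers for column $t$ lie in $\{t,t+1\}$, so $y_0-y_t>0$.

If $f\le1/2$, then $y_0-y_i=0$ unless $i\in\{t-1,t\}$. If $f\ge1/2$, it is zero unless $i\in\{t,t+1\}$. In both cases the matrix of row differences is triangular with positive diagonal. So the rows of $Y^f$ affinely span $\mathbb R^K$.

Choose a compact neighborhood $\mathcal Y$ of $\{Y^f:f\in[0,1]\}$ that retains this property. Apply Lemma C.3 with $G=200T$, obtaining $\eta$ and $J$. Append delays so that the total delay $n$ from the ring to $Z$ is a multiple of $T$. Then $Z_k=0$ for $k<n$, and

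$$Z_{k+n}=\max_jx_k(j)+E_k,\qquad 0\le E_k\le2J|\zeta_k|.$$

Moreover, $E_k=0$ unless $\arg\zeta_k\in[0,\pi/4]$.

**Growth.** Constants in $O(\cdot)$ may depend on $T,n,J$, but not on $\varepsilon$, $k$ or the schedule.

By induction, $Z_k\ge0$ and $|\zeta_k|\le c_k$. Since $c_{k+1}\ge(1-2\varepsilon)c_k$, we have $c_{k-n}\le2c_k$ for small $\varepsilon$, and hence $Z_k=O(c_k)$. Therefore

$$c_{k+1}=c_k+O(\varepsilon c_k),\qquad \zeta_{k+1}=e^{\mathrm i\omega}\zeta_k+O(\varepsilon c_k). \tag{5}$$

We prove that $|\zeta_k|\ge c_k/4$ at the times $k=n,n+2T,n+4T,\dots$. At time $n$ we have $|\zeta_n|=c_n$. Assume the bound at time $k$, and set $P=\sum_{t=0}^{2T-1}E_{k-n+t}$. By (5), and because $T$ divides $n$,

$$\zeta_{k-n+t}=e^{\mathrm i\omega t}\zeta_k+O(\varepsilon|\zeta_k|)\qquad(0\le t<2T). \tag{6}$$

Choose $t_0\in\{0,\dots,T-1\}$ and $f\in[0,1)$ with $\arg\zeta_k+\omega t_0\equiv\omega f\pmod{2\pi}$. Consider the inputs for $t=t_0+1,\dots,t_0+K$. After subtracting $c_{k-n+t}$ and dividing by $|\zeta_k|$, they form a matrix within $O(\varepsilon)$ of $Y^f$. For small $\varepsilon$ this matrix lies in $\mathcal Y$. Lemma C.3 gives

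$$P\ge G|\zeta_k|\ge50Tc_k .$$

Now iterate (4) for $2T$ steps. To first order in $\varepsilon$, damping removes $4\varepsilon Tc_k$ from $c$, and the terms $\max_jx(j)\in[0,2c]$ add at most $4\varepsilon Tc_k$. For small $\varepsilon$, the $O(\varepsilon^2c_k)$ remainder is at most $\varepsilon Tc_k$. Thus

$$|c_{k+2T}-c_k-\varepsilon P|\le5\varepsilon Tc_k. \tag{7}$$

In $\zeta_{k+2T}$, the term $Z_{k+t}$ carries the phase $e^{-\mathrm i\omega(t+1)}$. Its component along $\zeta_k$ has the factor $\cos(\arg\zeta_k+\omega(t+1))$. Whenever $E_{k-n+t}>0$, (6) puts this angle within $O(\varepsilon)$ of $[0,\pi/4+\omega]\subset[0,\pi/3)$. The factor is then at least $1/2$. Bounding the other terms as above gives

$$|\zeta_{k+2T}|\ge|\zeta_k|+\varepsilon(P/2-9Tc_k). \tag{8}$$

Together, (7) and (8) imply

$$|\zeta_{k+2T}|-\tfrac14c_{k+2T}\ge\tfrac\varepsilon4(P-41Tc_k)\ge0,\qquad c_{k+2T}\ge(1+45\varepsilon T)c_k .$$

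This completes the induction.

Let the output node average the ring, so that $x_{k+1}(o)=c_k$. By (5), the growth bound extends to intermediate times up to a constant. Apply Lemma C.1 with $\lambda=(1+45\varepsilon T)^{1/(2T)}$ and $\gamma_0=1/\lambda$. ∎

### D.2 Proof of Theorem 3.2

A pulse travels around a ring. At each position it is amplified unless the weights give that position high leverage. Total leverage is limited by the dimension, so few positions can be protected.

**The block.** Put $\theta=2\log(1/\gamma)/\log A<1$. Fix an integer $b>\kappa m/(1-\theta)$, and let $q\ge\max(b,3)$ be a prime.

Let $\mathcal F$ be the set of $n=bq^2$ polynomials over $\mathbb F_q$ of degree at most two whose quadratic coefficient lies in $\{0,\dots,b-1\}$. Define

$$X=\Big\{i\mapsto\sum_{t\in\mathbb F_q}f(t,i(t))\ :\ f:\mathbb F_q^2\to\mathbb R\Big\}\subseteq\mathbb R^{\mathcal F}.$$

This space has dimension at most $q^2$. It contains the constants and the functions $a_j(i)=|\{t:i(t)=j(t)\}|$. These satis&#8203;fy $a_j(j)=q$ and $a_j(i)\le2$ for $i\ne j$. With $g=(q+1)/3$, define

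$$p_j=\frac{1+a_j}{3}-(g-1)e_j\in[1/3,1]^{\mathcal F}.$$

Let $\Pi^\mu$ be the $\mu$-weighted projection onto $X$. Then

$$(\Pi^\mu p_j)(j)=g-(g-1)\Pi^\mu_{jj},\qquad \Pi^\mu_{jj}=\max_{0\ne x\in X}\frac{\mu_jx_j^2}{\|x\|_\mu^2}\in[0,1]. \tag{9}$$

The second formula gives $\Pi^\mu_{jj}\le\kappa\Pi^\nu_{jj}$ when $\mu$ and $\nu$ are $\kappa$-close. Also, $\sum_j\Pi^\nu_{jj}=\dim X$. Consequently, if each of the weightings $\mu^{(j)}$, $j\in\mathcal F$, is $\kappa$-close to one of $m$ references, then

$$\frac1n\sum_j\Pi^{\mu^{(j)}}_{jj}\le\frac{\kappa m}{b}. \tag{10}$$

Weighted projections onto a fixed subspace are bounded uniformly over all positive weights [15]. Let $J=\sup_\mu\|\Pi^\mu\|_{\infty\to\infty}<\infty$.

**The network.** Put $h=\lceil\log_A(n+1)\rceil$ and $L=h+2$. Since $A^L>g$, we can choose an integer $D\ge1$ such that

$$N:=A^{LD}\ge3Jng^D. \tag{11}$$

There are ring nodes $z(l)$ for $l\in\mathbb Z_N$. For every injection $\iota:\mathcal F\to\mathbb Z_N$ there is a block with nodes $(\iota,i)$ and subspace $X$.

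A *round* lasts $L$ iterations, and $z_t$ denotes the ring at iteration $tL$. An $A$-ary tree of depth $LD$ supplies at that iteration the value

$$M_t=\tfrac13\max_lz_{t-D}(l).$$

Initialize all nodes of this tree to $1/3$, set $z_0=e_0$, and set all other nodes to zero. The formula for $M_t$ then holds with the convention $z_t=z_0$ for $t<0$.

A round has three parts.

1. Trees of depth $h$ compute the targets $y(\iota,i)=\max\{M_t,\ \max_jp_j(i)z_t(\iota(j))\}$.
2. Each block projects its targets.
3. The ring is updated by $z_{t+1}(l+1)=\max\{z_t(l),\ u_t(l)/2\}$. Here $u_t(l)$ is the average projected value over the nodes $(\iota,j)$ with $\iota(j)=l$, and a delay chain supplies $z_t(l)$.

**The pulse persists.** Write $Z_t=z_t(t\bmod N)$ for $t\ge0$, and $Z_t=1$ for $t<0$. We prove by induction that, for every schedule,

$$Z_{t-1}\le Z_t\le gZ_{t-1},\qquad 0\le z_t(l)\le M_t=Z_{t-D}/3\quad(l\not\equiv t). \tag{12}$$

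This holds at $t=0$. Assume it holds through round $t$.

If $\iota(j)\equiv t$ for some $j$, the target of block $\iota$ is exactly $Z_tp_j$. This is because $p_j(i)Z_t\ge Z_t/3\ge M_t$, while every competing term is at most $M_t$. Every other block has the constant target $M_t$, which its projection preserves.

Fix $l\not\equiv t$. Among the pairs $(\iota,j)$ with $\iota(j)=l$, the fraction for which the image of $\iota$ contains $t\bmod N$ is $(n-1)/(N-1)\le n/N$. Since $Z_t\le g^DZ_{t-D}$, (11) gives

$$u_t(l)\le M_t+\frac nNJZ_t\le2M_t .$$

Thus $0\le z_{t+1}(l+1)\le M_t\le M_{t+1}$.

Call $(\iota,j)$ *active* in round $t$ if $\iota(j)\equiv t$. Let $\ell_t\in[0,1]$ be the average of the diagonal projection entries at the active nodes. By (9),

$$\frac{Z_{t+1}}{Z_t}=\max\Big\{1,\ \frac{g-(g-1)\ell_t}{2}\Big\}\in[1,g]. \tag{13}$$

This proves (12).

**Growth.** Take $W=LN$. In any $N$ consecutive rounds, each node $(\iota,j)$ is active exactly once, and each round has the same number of active nodes. Applying (10) in every block shows that the average of $\ell_t$ over these rounds is at most $\kappa m/b$.

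The arithmetic–geometric mean inequality gives $g-(g-1)\ell\ge g^{1-\ell}$. So (13) yields

$$Z_{t+N}\ge\lambda^{LN}Z_t,\qquad\text{where }\lambda^L=\tfrac12g^{1-\kappa m/b}.$$

Since $L\le2\log_Aq+\log_A(2b)+3$, we have

$$(\gamma\lambda)^L\ge\tfrac16\,\gamma^{3+\log_A(2b)}\,q^{1-\theta-\kappa m/b}.$$

The exponent of $q$ is positive. A sufficiently large prime $q$ therefore gives $\gamma\lambda>1$.

Finally, let the output node average the last $L$ values of the node that supplies $M_t$, using a delay chain. That node is nonnegative at all iterations, because the ring nodes are. Hence $x_k(o)\ge c\lambda^k$ for all large $k$, uniformly over the schedules in the theorem. Lemma C.1 completes the proof. ∎

### D.3 Proof of Proposition 3.5

Since $Q^*\in\mathcal Q$, projection gives

$$\|Q_{k+1}-Q^*\|_{\mu_k}\le\|BQ_k-Q^*\|_{\mu_k}. \tag{14}$$

**Parts (a) and (b).** We first work with a finite horizon $H$ and a kernel $h$.

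- For (a), take $H=R$, $h(k,\tau)=1$ and $S=R$.
- For (b), take any $H$, with $h(k,\tau)=\kappa^{-|k-\tau|}$ and $S=(\kappa+1)/(\kappa-1)$.

In both cases $\sum_{k<H}h(k,\tau)\le S$ and $\gamma^2S<1$. Choose $\rho,\delta\in(0,1)$ with $\gamma^2S<(1-\delta)\rho^2$.

For a distribution $\nu$ on $\mathcal X\times\{0,\dots,H-1\}$, define positive weightings by

$$\tilde\nu(x,\tau)=(1-\delta)\nu(x,\tau)+\frac{\delta\,\nu(\mathcal X,\tau)}{|\mathcal X|},\qquad \mu_k(x)=\sum_\tau h(k,\tau)\tilde\nu(x,\tau).$$

They are constant in $k$ in case (a), and satisfy the ratio bound in case (b). Run (1) with these weightings and set

$$\Delta_k=\rho^{-k}(Q_k-Q^*),\qquad \mathcal E(x,\tau)=\sum_{k<H}h(k,\tau)\Delta_{k+1}(x)^2 .$$

The function $\mathcal E$ depends continuously on $\nu$. By Kakutani's fixed-point theorem, some $\nu$ is supported on the maximizers of its own $\mathcal E$.

For this $\nu$, put $M=\max_{0\le k\le H}\|\Delta_k\|_\infty$. By (14) and the supremum-norm contraction of $B$,

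$$(1-\delta)\max_{1\le k\le H}\|\Delta_k\|_\infty^2\le\sum_{x,\tau}\tilde\nu(x,\tau)\mathcal E(x,\tau)=\sum_{k<H}\|\Delta_{k+1}\|_{\mu_k}^2\le\frac{\gamma^2S}{\rho^2}M^2 .$$

The choice of $\rho$ and $\delta$ forces $M=\|\Delta_0\|_\infty$. Hence $\|Q_k-Q^*\|_\infty\le\rho^k\|Q_0-Q^*\|_\infty$ for $k\le H$.

For (a), repeat this construction on each group of $R$ iterations.

For (b), rescale all the weightings by one constant so that $\mu_0(\mathcal X)=1$. Then $\kappa^{-k}\delta/|\mathcal X|\le\mu_k(x)\le\kappa^k$. A diagonal subsequence as $H\to\infty$ gives an infinite positive schedule with the same ratio bound and error bound.

**Part (c).** Choose $\beta\in(\gamma^2A,1)$. Let $\mu$ be the $\beta$-discounted occupancy of the uniform policy, started from a uniformly random state. Then $\mu>0$ and $\mu\ge\beta\mu P$, where $P$ is that policy's transition matrix on $\mathcal X$. Every action has probability at least $1/A$, so Jensen's inequality gives

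$$\|BQ-Q^*\|_\mu^2\le\gamma^2A\,\|Q-Q^*\|_{\mu P}^2\le\frac{\gamma^2A}{\beta}\|Q-Q^*\|_\mu^2 .$$

Combining this with (14) proves geometric convergence. ∎
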